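\documentclass[12pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb}
\usepackage{algpseudocode,algorithm}
\usepackage[margin=1in]{geometry}
\usepackage{natbib}
\newtheorem{theorem}{\bf Theorem}[section]
\newtheorem{lemma}[theorem]{\bf Lemma}
\newtheorem{proposition}[theorem]{\bf Proposition}
\newenvironment{proof}{\noindent{\em Proof:}}{\quad\hfill$\Box$\vspace{2ex}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\T}{\mathcal{T}}

\title{Frustration and the recovery of magnetic interactions from a single ground state of an Ising alloy}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle
\vspace*{-1.5cm}

\begin{abstract}
This article asks whether the magnetic interactions in a high entropy alloy (HEA) can be recovered from the ground state of one supercell. The usual guarantees for graphical models rest on thermal fluctuations, and a ground state has none. We study moments $\pm1$ on the face centered and body centered cubic lattices, with independent random atom types and nearest-neighbor interactions that depend only on the two types. We assume that no interaction vanishes and, on the face centered lattice, that at least one element is ferromagnetic on its own. We prove that one ground state then determines the interactions up to a positive factor, in the limit of large supercells, if and only if they are frustrated. In the frustrated case, linear programs of polynomial size recover them from $p$ atoms with error $O((\log p)^{-1/6})$, and the ground-state energy per atom is strictly concave, with a dense set of corners, along nonradial segments. A designed arrangement of the atoms reduces the error to $O(p^{-1/7})$. For random arrangements in which the frustrating elements are sufficiently dilute, the error cannot decay faster than a power of $\log p$, for almost every interaction.
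\end{abstract}

\section{Introduction}
High entropy alloys (HEAs) mix several elements on one crystal lattice. In the family built on NiCrCoFe, the antiferromagnetic preferences of Cr cannot all be met. This frustration has been linked to the stability and strength of the material \citep{niu}, so one would like to know how strongly each pair of elements interacts. \citet{liu} proposed to estimate these interactions from the moments of a single simulated supercell. They used a Gaussian graphical model with graph constraints: only neighbors interact, and the coefficient of a bond depends only on its two atom types.

Their moments are computed ground states, which minimize an energy for the given arrangement of atoms. This raises a question that precedes the choice of an estimator. Does one ground state contain the values of the interactions, or only their signs?

At positive temperature the corresponding question is well understood. Correlations determine interactions \citep{griffiths,henderson}, a fact used for alloys by \citet{wolverton}, among others. One large sample suffices for consistent estimation under general conditions \citep{comets,chatterjee,dagan}. These arguments use the conditional randomness of a moment given its neighbors, which gives no control at zero temperature.

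The classical theory of ground states suggests a negative answer. In ordered alloys with short-range interactions, one structure is typically optimal throughout a polyhedral cone of interactions \citep{kanamori,allen}. For disordered systems, exact solutions on chains and strips \citep{derrida,kadowaki} and computations for random-field magnets \citep{bastea} reveal a richer structure. A generic local quantum Hamiltonian can be read off from one eigenstate \citep{qi}, but that method uses quantum fluctuations. We know of no uniqueness theorem for the ground states of a classical random alloy.

In this article, we prove such a theorem for moments $\pm1$ under the graph constraints of \citet{liu}, on the face centered cubic (fcc) and body centered cubic (bcc) lattices. The number of elements and their positive frequencies are arbitrary. We assume that no interaction is zero and, on fcc, that some element interacts ferromagnetically with itself. The relative sizes of the interactions are unrestricted. If the interactions are unfrustrated, a ground state reveals only their signs (Proposition~\ref{negative}). If they are frustrated, it determines all of them up to a common factor as the supercell grows, and linear programming finds them (Theorems~\ref{main} and~\ref{rates}). An example shows that the extra assumption on fcc cannot simply be dropped.

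For the same frustrated interactions, we show that the ground-state energy per atom is strictly concave and has dense corners along nonradial segments (Theorem~\ref{energy}). As a consequence, the nearest-neighbor correlations of an approximate ground state determine the interactions up to scale (Proposition~\ref{robust}). This is a zero-temperature counterpart of Henderson's uniqueness theorem. We also show that, when the frustrating elements are dilute, random supercells generically need a number of atoms that is exponential in a power of the desired precision (Theorem~\ref{lower}). Designed supercells need only a polynomial number.

The proof does not describe the ground state of the random alloy. It constructs finite arrangements that act as balances. Frustration forces a domain wall into one of two regions, and the region chosen tells us whether a ratio of two wall energies lies above or below a prescribed rational number.

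The closest rigorous work that we know concerns first-passage percolation. There, \citet{krishnan} proved strict concavity of the time constant under a shift of the weights, and dense corners for suitable atomic weight distributions. They built on the modification argument of \citet{berg}. Our passage from finite patterns to the energy per atom follows the same idea. We also borrow the splitting of the fcc energy into tetrahedra \citep{danielian,holsztynski}, the periodic extension of a configuration by reflections \citep{frohlich}, and the use of optimality inequalities as linear constraints \citep{garbulsky,ahuja}. Designed spin gadgets are familiar from hardness proofs \citep{barahona}. Here they must be built from the given elements, with every site occupied and the interactions unknown.

Section~\ref{sec:data} describes the supercells, and Section~\ref{sec:method} gives the model and the estimator. Section~\ref{sec:analysis} constructs the balances and proves convergence. Section~\ref{sec:energy} treats the ground-state energy and the limits of accuracy. Section~\ref{sec:app} returns to NiCrCoFe, and Section~\ref{sec:discuss} lists what remains open.

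\section{HEA supercells}\label{sec:data}
The fcc lattice consists of the points of $\Z^3$ with even coordinate sum, and two atoms are bonded if their distance is $\sqrt2$. The bcc lattice consists of the points whose three coordinates have the same parity, with bonds at distance $\sqrt3$. A \emph{supercell} is the quotient of either lattice by $(2L\Z)^3$, where $L\ge2$. It has $p=4L^3$ or $p=2L^3$ atoms, respectively.

A \emph{cell} is a unit cube with vertices in $\Z^3$. On fcc, a cell contains four mutually bonded atoms, and each bond lies in two cells. On bcc, a cell contains two atoms and one bond, and each bond lies in one cell. On both lattices, cells that share a face share an atom. Reflection in a plane on which one coordinate equals an integer preserves the lattice and maps cells to cells.

An \emph{arrangement} $s$ gives each atom $u$ a type $s_u\in\{1,\dots,k\}$, where $k\ge2$. In a \emph{random arrangement} the types are independent, with fixed probabilities $\pi_1,\dots,\pi_k>0$. An \emph{$R$-cube} is a translate of $[0,R]^3$ by a vector in $(2\Z)^3$; we always assume $2L>R+2$. A \emph{pattern} assigns types to the atoms of $[0,R]^3$. It \emph{occurs} on an $R$-cube if $s$ agrees there with its translate.

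\section{Method}\label{sec:method}
We write $\mathbb S^k$ for the real symmetric $k\times k$ matrices and put $d=k(k+1)/2$. The norm is $\|\beta\|=\max_{a,b}|\beta_{ab}|$. For $z\in\Z^d$, indexed by the pairs $a\le b$, let $\langle z,\beta\rangle=\sum_{a\le b}z_{ab}\beta_{ab}$. The matrix $E_{bc}$ has ones in positions $(b,c)$ and $(c,b)$ and zeros elsewhere. The constant $C$ may change from line to line. Unless stated otherwise, it depends only on the true interaction $\beta$.

\subsection{Ground states under graph constraints}
A \emph{configuration} $x$ gives each atom a moment $x_u\in\{-1,1\}$. Its energy under $\beta\in\mathbb S^k$ is
\begin{equation}\label{ham}
H_\beta(x)=-\sum_{\text{bonds }uv}\beta_{s_us_v}x_ux_v .
\end{equation}
Up to an additive constant, this is the quadratic form $\frac12x^T\Sigma^{-1}x$ of \citet{liu}, with unit conditional variances. Moments of a fixed size for each type are covered by absorbing the sizes into $\beta$.

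A \emph{ground state} is a minimizer of $H_\beta$. We call $x$ \emph{stable} for $\beta$ on a cube if no change of moments within that cube lowers $H_\beta$. Ground states are stable on every cube. Both notions are unchanged when $\beta$ is multiplied by a positive number, so at most $\beta/\|\beta\|$ can be recovered.

Reversing the moments of type $a$ changes the sign of $\beta_{ab}$ for every $b\ne a$. On bcc, reversing the moments at points with odd coordinates replaces $\beta$ by $-\beta$. Compositions of these maps are \emph{gauge transformations}. They act isometrically on $\mathbb S^k$ and preserve energies.

A matrix without zero entries is \emph{unfrustrated} if some gauge transformation makes all its entries positive, and \emph{frustrated} otherwise. We call $\beta$ \emph{regular} if it has no zero entry and, on fcc, has at least one positive diagonal entry. Let $\F$ be the open cone of regular frustrated matrices. After a relabeling of types and a gauge transformation, a regular $\beta$ satisfies
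\begin{equation}\label{normal}
\beta_{1b}>0\qquad(b=1,\dots,k).
\end{equation}
We then call type $1$ the \emph{host}. A gauge transformation that preserves \eqref{normal} fixes $\beta$. Hence, under \eqref{normal}, $\beta$ is frustrated exactly when it has a negative entry.

Let $H_{\beta,Q}$ be the sum \eqref{ham} restricted to the bonds of a cell $Q$. The \emph{excess} of $x$ on $Q$ is $H_{\beta,Q}(x)-\min H_{\beta,Q}\ge0$. The excess on a set of cells is the sum of their excesses. On the whole supercell it equals $2H_\beta$ on fcc and $H_\beta$ on bcc, up to a term that does not depend on $x$. We may therefore compare configurations by their excess.

There are two simple obstructions to recovery.

\begin{proposition}\label{negative}
The following hold for every arrangement.\\
(i) All unfrustrated matrices with the same signs have the same ground states.\\
(ii) On fcc, the frustrated matrices $\beta_{ab}=-(w_a+w_b)$ with $w\in(1,3)^k$ all have the same ground states.
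\end{proposition}
\begin{proof}
For (i), apply a gauge transformation that makes all entries positive. The ground states are then the two constant configurations.

For (ii), we have
\[
H_{\beta,Q}(x)=\Big(\sum_{u\in Q}x_u\Big)\Big(\sum_{u\in Q}w_{s_u}x_u\Big)-\sum_{u\in Q}w_{s_u}.
\]
The product vanishes if the four moments sum to zero. Otherwise it is positive, because any three weights have a larger sum than the fourth. The configuration $x_u=(-1)^{u_1}$ has zero sum on every cell. The ground states are thus exactly the configurations with zero sum on every cell, whatever $w$ is.
\end{proof}

\subsection{Estimation by linear programming}
The condition that $x$ is stable on a cube is a finite system of linear inequalities in the interaction. Algorithm~\ref{alg} returns a normalized solution of these inequalities.

\begin{algorithm}[htb]
\caption{Estimation of the interactions from one configuration.}\label{alg}
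\begin{algorithmic}[1]
\Require Arrangement $s$, configuration $x$, and a number $0<\pi_*\le\min_a\pi_a$.
\State Let $R$ be the largest integer with $\pi_*^{(R+1)^3}\ge p^{-1/2}$.
\State For every $y$ that differs from $x$ only within one $R$-cube, impose the constraint $H_\alpha(y)\ge H_\alpha(x)$ on $\alpha\in\mathbb S^k$.
\State For each $a\le b$ and each sign, test these constraints for feasibility together with $\alpha_{ab}=\pm1$ and $\|\alpha\|\le1$.
\State Return any feasible point $\hat\beta$.
\end{algorithmic}
\end{algorithm}

Since $\pi_*\le1/2$, step 2 produces at most $p\,2^{(R+1)^3}\le p^{3/2}$ constraints. The algorithm solves $2d$ linear programs in $d$ variables. It never computes a ground state of the supercell.

\section{Balances and convergence analysis}\label{sec:analysis}
In the next two subsections, $\beta\in\F$ is fixed and satisfies \eqref{normal}. Let $U$ be a ball around $\beta$ so small that every $\alpha\in U$ has the following properties.
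\begin{itemize}
\item[(U1)] The entries of $\alpha$ have the signs of those of $\beta$. Every strict inequality among the numbers $|\beta_{ab}|$ and $2|\beta_{ab}|$, $1\le a,b\le k$, also holds for $\alpha$.
\item[(U2)] For any types on a cell $Q$, every minimizer of $H_{\alpha,Q}$ minimizes $H_{\beta,Q}$.
\end{itemize}
Property (U2) can be arranged because a cell has finitely many assignments of types and moments.

\subsection{Probes and inverters}
We work in the slab $\Z^2\times\{0,1\}$ and project it to the plane, so that cells become unit squares. On fcc, each point $(i,j)$ carries one atom, and the four corners of a square are mutually bonded. On bcc, only the points with $i\equiv j\pmod2$ carry an atom, and each square has one diagonal bond. Types assigned to the other points are then ignored.

A \emph{strip} is an arrangement on $\Z\times\{0,\dots,4\}$. We use three kinds, with the host at every site not listed.
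\begin{itemize}
\item The \emph{probe} $P_{bc}$ has type $b$ at the \emph{$b$-sites} $(i,1),(i,3)$ with $i$ odd. It has type $c$ at the \emph{$c$-sites} $(i,2)$ with $i$ even. The types $1,b,c$ need not be distinct.
\item The \emph{straight inverter} has type $f$ on column $0$ and type $g$ on column $1$.
\item The \emph{slanted inverter} has type $f$ where $i-j\in\{0,1\}$.
\end{itemize}
Starting from column $-1$, with row $0$ at the bottom, they look as follows:
\[
\setlength{\arraycolsep}{3pt}
\begin{matrix}1&1&1&1&1&1\\ b&1&b&1&b&1\\ 1&c&1&c&1&c\\ b&1&b&1&b&1\\ 1&1&1&1&1&1\end{matrix}
\qquad\qquad
\begin{matrix}1&f&g&1\\1&f&g&1\\1&f&g&1\\1&f&g&1\\1&f&g&1\end{matrix}
\qquad\qquad
\begin{matrix}1&1&1&1&1&f&f&1\\1&1&1&1&f&f&1&1\\1&1&1&f&f&1&1&1\\1&1&f&f&1&1&1&1\\1&f&f&1&1&1&1&1\end{matrix}
\]
Strips are \emph{stacked} by identifying the top row of one with the bottom row of the next. We say that $P_{bc}$ is \emph{adapted} to $\alpha\in U$ if $\alpha_{bc}>0$ or $\alpha_{1b}\ge\alpha_{1c}$. At least one of $P_{bc}$ and $P_{cb}$ is adapted to $\alpha$. By (U1), a probe adapted to $\alpha$ is adapted to $\beta$.

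\begin{lemma}\label{probe}
(i) Let $P_{bc}$ be adapted to $\alpha\in U$. For some $\zeta\in\{-1,1\}$, the configuration $\omega$ that equals $\zeta$ on the $c$-sites and $1$ elsewhere has zero excess for both $\alpha$ and $\beta$. If $\beta_{bc}>0$, then $\zeta=1$.\\
(ii) In a stack of probes, let $i$ be odd. If $x$ has zero excess for $\beta$ on all squares between columns $i$ and $i+1$, then $x$ is constant on column $i$.
\end{lemma}
\begin{proof}
The squares in the bottom and top rows of a probe have only positive bonds, so their minimizers are constant.

On fcc, a square in one of the two middle rows contains a $b$-site, a $c$-site and two further host atoms. If their moments are $x_b,x_c,y,y'$, its energy is
\[
-\alpha_{11}yy'-(y+y')(\alpha_{1b}x_b+\alpha_{1c}x_c)-\alpha_{bc}x_bx_c .
\]
Since $\alpha_{11}>0$, every minimizer has $y=y'$. If $\alpha_{bc}>0$, the minimizers are constant. Otherwise take a minimizer with $x_b=1$. Adaptedness gives $\alpha_{1b}+\alpha_{1c}x_c\ge0$, so we may take $y=y'=1$. On bcc, take $\zeta=\operatorname{sign}\alpha_{bc}$. This proves (i) for $\alpha$, and (U2) gives it for $\beta$.

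For (ii) on fcc, the bottom and top squares are constant. The middle squares force equal moments at $(i+1,1)$, $(i,2)$ and $(i+1,3)$. So column $i$ is constant in each probe, and consecutive probes share an atom of that column. On bcc, consecutive atoms of column $i$ are joined to a common atom of column $i+1$ by two bonds of the same sign. They therefore agree.
\end{proof}

Frustration enters through the next lemma.

\begin{lemma}\label{inverter}
There is an inverter $F$ with the following properties.\\
(i) Some configuration equals $1$ for $i\le-1$, equals $-1$ for $i\ge7$, and has zero excess for every $\alpha\in U$.\\
(ii) If $i_-\le-7$ and $i_+\ge7$, a configuration that equals $1$ on columns $i_-$ and $i_+$ has positive excess for $\beta$ between them.
\end{lemma}
\begin{proof}
Suppose first that the lattice is bcc, or that all diagonal entries of $\beta$ are positive. Take the straight inverter with $\beta_{fg}<0$. Its negative bonds are exactly those between columns $0$ and $1$. The configuration that equals $1$ for $i\le0$ and $-1$ for $i\ge1$ minimizes the energy of every bond. Up to sign, it is the only one that does so between columns $i_-$ and $i_+$. Both claims follow.

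It remains to treat fcc with $\beta_{ff}<0$ for some $f$. Put $A=\beta_{1f}$ and $B=-\beta_{ff}$.

If $B<2A$, take the straight inverter with $g=f$. In a square of types $(1,1,f,f)$, the two hosts agree at a minimum. The remaining energy is at best $B-4A$ if the $f$ atoms agree, and it is $-B$ if they disagree. So the minimizers are constant. A square of types $(f,f,f,f)$ is minimized exactly when its moments sum to zero. Thus the configuration above is again, up to sign, the only one with zero excess. By (U1), the same holds for every $\alpha\in U$.

If $B\ge2A$, take the slanted inverter. Its squares have types $(1,1,1,1)$, $(1,1,1,f)$ or $(1,f,f,f)$. The first two kinds have constant minimizers. In the third, let $y$ be the host moment and $M$ the sum of the other three. The energy is $-AyM+B(M^2-3)/2$. Since $A<2B$, it is minimized exactly when $M=y$, and (U1) extends this to $U$. The configuration that equals $1$ for $i-j\le0$ and $-1$ for $i-j\ge1$ minimizes every square, which proves (i).

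For (ii), suppose that the excess is zero. Following each row of constant squares from the left gives moment $1$ at $(j,j)$ for $0\le j\le3$. Following it from the right gives moment $1$ at $(j+2,j+1)$ for $0\le j\le3$. The square containing the three $f$ atoms $(1,1)$, $(2,2)$ and $(2,1)$ then has $M=3$, a contradiction.
\end{proof}

Fix this $F$. We next define the cost of forcing a strip out of its preferred state. Consider the columns $-69\le i\le69$, with all moments equal to $1$ on column $-69$. Let $\tau_{bc}(\alpha)$ be the least excess of $P_{bc}$ when column $69$ is constantly $-1$. Let $\varphi(\alpha)$ be the least excess of $F$ when column $69$ is constantly $1$.

These are minima of finitely many Lipschitz functions, so they are Lipschitz in $\alpha$. The function $\tau_{bc}$ depends only on $\alpha_{11},\alpha_{1b},\alpha_{1c},\alpha_{bc}$. We have $\tau_{11}(\beta)>0$, and $\varphi(\beta)>0$ by Lemma~\ref{inverter}. Shrink $U$ so that $\varphi\ge\varphi(\beta)/2$ on $U$.

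\begin{lemma}\label{cost}
(i) Let $\alpha\in U$, and let $x$ be constant on each of two odd columns $i_-\le-7$ and $i_+\ge7$. If the strip is a probe $P_{bc}$ adapted to $\alpha$ and the two constants differ, the excess between the columns is at least $\tau_{bc}(\alpha)$. If the strip is $F$ and the constants agree, it is at least $\varphi(\alpha)$.\\
(ii) If $P_{bc}$ is adapted to $\beta$ and $\beta+tE_{bc}\in U$, then
\[
|\tau_{bc}(\beta+tE_{bc})-\tau_{bc}(\beta)|\ge2|t| .
\]
\end{lemma}
\begin{proof}
For (i), the strips have period two on $i\ge7$ and on $i\le-7$. If two odd columns on the same side carry the same moments, delete the part between them and identify them. This does not increase the excess. A column has at most $32$ states, so repeated deletions bring both ends into $[-69,69]$. Extend the constant end columns to $\pm69$ at zero excess, using $\pm\omega$ for the probe and constant moments for $F$. After a global sign change if needed, we have a competitor in the definition of $\tau_{bc}$ or $\varphi$.

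For (ii), the probe is also adapted to $\alpha=\beta+tE_{bc}$. Indeed, if $\beta_{bc}<0$, then $b,c\ne1$ and the first row of the matrix is unchanged. Take $\omega$ and $\zeta$ from Lemma~\ref{probe}. Every bond with types $\{b,c\}$ has $\omega_u\omega_v=\zeta$. This is clear if $\beta_{bc}>0$, and otherwise each such bond joins a $b$-site to a $c$-site.

Let $N(x)$ count the bonds with types $\{b,c\}$ and $x_ux_v\ne\zeta$, once for each square containing them. Since $\omega$ has zero excess for both matrices, the excess of $x$ for $\alpha$ equals its excess for $\beta$ plus $2t\zeta N(x)$. The path
\[
(-69,1),\ (-68,2),\ (-67,1),\ \dots,\ (69,1)
\]
has an even number of bonds, all with types $\{b,c\}$. If its endpoints have opposite moments, then $N(x)\ge1$. The two excesses therefore differ by at least $2|t|$, in the same direction, for every competitor. So do their minima.
\end{proof}

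\subsection{Weighing a probe against an inverter}
Let $n\ge1$, let $0\le m\le n$, and let $\ell$ be odd. A \emph{balance} is the following arrangement on $[-\ell,\ell]\times[0,4n]$. Stack $m$ copies of a probe. Above them stack $n-m$ copies of an inverter, each the mirror image of the previous one. If the two groups share a row, it receives the types of the inverter. For a configuration $x$ on a balance, let $\Delta_\alpha(x)$ be its excess minus the least possible excess, with no boundary conditions.

\begin{proposition}\label{conflict}
There is a constant $C_1=C_1(\beta)$ with the following property. Let $\beta'=\beta+V\in U$, where $V_{11}=0$ and $V\ne0$. If $n\ge C_1/\|V\|$ and $\ell\ge C_1n$, then some balance with these values of $n$ and $\ell$ satisfies
\[
\Delta_\beta(x)+\Delta_{\beta'}(x)\ge1\qquad\text{for every }x .
\]
\end{proposition}
\begin{proof}
We first choose the probe. Order each pair of types so that $P_{bc}$ is adapted to $\beta'$, and put
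\[
\theta_{bc}=\frac{\varphi}{\varphi+\tau_{bc}},\qquad
\eta=\max_{\{b,c\}}|\theta_{bc}(\beta')-\theta_{bc}(\beta)| .
\]
The functions $\theta_{bc}$ are bounded away from zero on $U$. Hence each ratio $\tau_{bc}/\varphi$ changes by at most $C\eta$ between $\beta$ and $\beta'$. Since $\tau_{11}(\beta')=\tau_{11}(\beta)>0$, the function $\varphi$ changes by at most $C\eta$, and then so does each $\tau_{bc}$.

For $b\ne1$, the cost of the probe for the pair $\{1,b\}$ takes the same value at $\beta'$ and at $\beta+V_{1b}E_{1b}$. Lemma~\ref{cost}(ii) gives $|V_{1b}|\le C\eta$. For $b,c\ne1$, the same lemma and the Lipschitz property give
\[
2|V_{bc}|\le|\tau_{bc}(\beta+V_{bc}E_{bc})-\tau_{bc}(\beta)|\le C\eta+C(|V_{1b}|+|V_{1c}|)\le C\eta .
\]
Thus $\eta\ge\|V\|/C$. Fix a pair attaining $\eta$, drop its subscripts, and form balances from this probe and $F$.

We next bound the least excess. For $\alpha\in\{\beta,\beta'\}$, we claim that it is at most
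\begin{equation}\label{upper}
\min\{m\tau(\alpha),(n-m)\varphi(\alpha)\}+C .
\end{equation}
For the first term, put a minimizer for $\tau(\alpha)$ on the probes, extended by $\omega$ on the left and $-\omega$ on the right. Put the configuration of Lemma~\ref{inverter}(i) on the inverters. For the second term, put $\omega$ on the probes and a minimizer for $\varphi(\alpha)$, extended by $1$, on the inverters. Within each group, reflect the configuration from one strip to the next, so that shared rows agree. On the row shared by the two groups, use the moments of the inverter. The two prescriptions for that row agree when $|i|>69$, in both types and moments. Only a bounded number of squares are therefore altered, and \eqref{upper} follows.

Now take any $x$. Suppose that no odd column with $i\ge7$ is constant, or that no odd column with $i\le-7$ is constant. In these regions the inverters coincide with $P_{11}$, so Lemma~\ref{probe}(ii) applies. At least $(\ell-7)/2$ squares then have positive excess for $\beta$. A positive excess on a square is at least $1/C$. By \eqref{upper}, we get $\Delta_\beta(x)\ge1$ when $C_1$ is large.

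Otherwise choose a constant odd column on each side, and let $\sigma$ be the product of their signs. If $\sigma=1$, Lemma~\ref{cost}(i) bounds the excess below by $(n-m)\varphi(\alpha)$. If $\sigma=-1$, it gives $(m-1)\tau(\alpha)$, since at most one probe has altered types. Together with \eqref{upper}, this shows that for both values of $\alpha$,
\begin{equation}\label{gap}
\Delta_\alpha(x)\ge\sigma\{(n-m)\varphi(\alpha)-m\tau(\alpha)\}-C
=\sigma\{\varphi(\alpha)+\tau(\alpha)\}\{n\theta(\alpha)-m\}-C .
\end{equation}

Finally, let $m$ be an integer nearest to $n\{\theta(\beta)+\theta(\beta')\}/2$. When $C_1$ is large, the numbers $n\theta(\beta)-m$ and $n\theta(\beta')-m$ have opposite signs. Each has absolute value at least $(n\eta-1)/2$, and $n\eta\ge C_1/C$. Since $\varphi\ge\varphi(\beta)/2$ on $U$, one of the two bounds \eqref{gap} is at least $1$, whatever $\sigma$ is.
\end{proof}

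\subsection{Convergence of the estimator}
A balance occupies the box $[-\ell,\ell]\times[0,4n]\times[0,1]$. Repeated reflection in the faces of this box extends it to an arrangement of the whole lattice. We call the images of the box \emph{tiles}.

Let $\T_R$ be the set of patterns obtained by restricting these arrangements to $[0,R]^3$. Here $\ell$ is the largest odd integer not exceeding $\sqrt R$, $n$ is a power of two not exceeding $\sqrt R$, and $0\le m\le n$. All choices of host, probe and inverter are included. The family $\T_R$ has at most $8k^5\sqrt R$ members and does not depend on $\beta$. Our main theorem is deterministic.

\begin{theorem}\label{main}
Let $\beta\in\F$ with $\|\beta\|=1$. There is a constant $C=C(\beta)$ such that the following holds for every $R\ge1$, every arrangement, every configuration $x$ and every $\beta'\in\mathbb S^k$ with $\|\beta'\|=1$. If each pattern of $\T_R$ occurs on an $R$-cube on which $x$ is stable for both $\beta$ and $\beta'$, then
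\[
\|\beta'-\beta\|\le CR^{-1/2}.
\]
\end{theorem}
\begin{proof}
We may assume \eqref{normal}. Since $\|\beta'-\beta\|\le2$, we may also assume that $R$ is large. Fix one cube for each pattern as in the hypothesis. The matrices for which $x$ is stable on all these cubes form a convex cone $\mathcal K$ that contains $\beta$ and $\beta'$. We claim that
\begin{equation}\label{slice}
\beta+V\in\mathcal K,\quad V_{11}=0\qquad\Longrightarrow\qquad\|V\|\le CR^{-1/2}.
\end{equation}

Suppose first that $\beta+V\in U$. Let $n$ be the largest power of two not exceeding $\sqrt R/C_2$, where $C_2=C_2(\beta)$ is large. Then $\ell\ge C_1n$. If $\|V\|\ge C_1/n$, Proposition~\ref{conflict} supplies a balance whose pattern belongs to $\T_R$. The complete tiles in the corresponding cube form a box, and there are at least $R^3/(32\ell n)$ of them.

For $\alpha\in\{\beta,\beta+V\}$, replace $x$ on this box by the reflected copies of a configuration of least excess on the balance. Every tile becomes optimal, and only $O(R^2)$ cells outside the box are affected. Stability therefore gives
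\[
\sum_{\text{tiles}}\Delta_\alpha(x)\le CR^2 .
\]
Adding the two inequalities and using Proposition~\ref{conflict}, we obtain $R\le C\ell n\le CR/C_2$, where $C$ does not depend on $C_2$. This is false when $C_2$ is large. Hence $\|V\|<C_1/n$, which proves \eqref{slice} within $U$. For large $R$ this bound is less than half the radius of $U$, so the convexity of $\mathcal K$ gives \eqref{slice} in general.

Write $\beta'=\lambda\beta+W$ with $W_{11}=0$, and put $t=\beta_{11}/2$. Then $|t\lambda|\le1/2$, so
\[
\beta+\frac{t}{1+t\lambda}W=\frac{\beta+t\beta'}{1+t\lambda}\in\mathcal K .
\]
By \eqref{slice}, $\|W\|\le CR^{-1/2}$. The normalization gives $\big||\lambda|-1\big|\le\|W\|$.

It remains to exclude $\lambda\le-1/2$. In that case $\beta'_{11}\le-\beta_{11}/2$. Consider the pattern of $\T_R$ that consists only of the host. On each of its cells, the excesses for $\beta$ and $\beta'$ add up to at least $\beta_{11}$. Either excess can be made zero throughout the cube, by using $x_u=1$ or $x_u=(-1)^{u_1}$, respectively. Stability then gives $\beta_{11}R^3\le CR^2$, which is false for large $R$. Hence $\lambda>0$ and $\|\beta'-\beta\|\le2\|W\|$.
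\end{proof}

We can now give rates for random and for designed supercells.

\begin{theorem}\label{rates}
Let $\beta\in\F$ with $\|\beta\|=1$.\\
(i) With probability tending to one as $p\to\infty$, a random arrangement has the following property. For every $x$ that is stable for $\beta$ on all the $R$-cubes used by Algorithm~\ref{alg}, and in particular for every ground state, the output satisfies
\[
\|\hat\beta-\beta\|\le C(\beta,\pi_*)(\log p)^{-1/6}.
\]
(ii) For each supercell there is an arrangement, chosen without knowledge of $\beta$, such that any $\beta'$ with $\|\beta'\|=1$ that shares a ground state with $\beta$ satisfies $\|\beta'-\beta\|\le C(\beta)p^{-1/7}$.
\end{theorem}
\begin{proof}
In (i), $R$ has order $(\log p)^{1/3}$. The supercell contains a number of order $p/\log p$ of disjoint $R$-cubes. A given pattern occurs on each of them independently, with probability at least $p^{-1/2}$. A union bound shows that all of $\T_R$ occurs with probability tending to one. The algorithm has a feasible point, namely $\beta$, and Theorem~\ref{main} applies to its output.

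For (ii), the patterns of $\T_R$ fit on disjoint cubes in every supercell with at least $C(k)R^{7/2}$ atoms. Take $R$ of order $p^{2/7}$ and apply Theorem~\ref{main}. Small supercells are covered by enlarging the constant.
\end{proof}

Proposition~\ref{negative}(i) and Theorem~\ref{rates}(i) together show that a regular interaction can be recovered up to scale from one ground state if and only if it is frustrated.

\section{Ground-state energy and limits of accuracy}\label{sec:energy}
Throughout this section the arrangement is random. Cutting the supercell into cubes of a fixed even side $M$ changes the minimum energy per atom by $O(1/M+M/L)$. The law of large numbers for these cubes, followed by $M\to\infty$, shows that $p^{-1}\min_xH_\beta(x)$ converges in probability to a constant $e(\beta)$. The functions involved have a common Lipschitz constant, so the convergence is uniform on bounded sets. The limit $e$ is concave and positively homogeneous.

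\subsection{Strict concavity and dense corners}
\begin{theorem}\label{energy}
(i) If $\beta\in\F$ and $\beta'\in\mathbb S^k$ is not a nonnegative multiple of $\beta$, then
\[
e(\beta+\beta')>e(\beta)+e(\beta').
\]
(ii) On any segment in $\F$ that does not lie on a line through the origin, $e$ is strictly concave and fails to be differentiable at a dense set of points.
\end{theorem}
\begin{proof}
For (i), choose $R$ so large that the conclusion of Theorem~\ref{main} fails for the normalized matrices. A change within an $R$-cube alters $H_\beta$ or $H_{\beta'}$ by one of finitely many amounts. Let $\gamma>0$ be the least nonzero absolute value among them.

By the law of large numbers, there is $\rho>0$ such that, with probability tending to one, the supercell contains at least $\rho p$ complete sets of the patterns of $\T_R$. We can take their cubes to be disjoint and not bonded to one another. For any $x$, Theorem~\ref{main} gives in each set a cube on which $H_\beta$ or $H_{\beta'}$ can be lowered by at least $\gamma$. The improvements on different cubes add, so
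\[
\{H_\beta(x)-\min H_\beta\}+\{H_{\beta'}(x)-\min H_{\beta'}\}\ge\gamma\rho p .
\]
Take $x$ to be a ground state for $\beta+\beta'$ and divide by $p$. This proves (i). Homogeneity then gives the strict concavity in (ii).

For the corners, it suffices to find one inside any closed subsegment $[\beta,\beta+V]$ with $V\neq0$. Signs are constant on it, so we may assume \eqref{normal} throughout. Choose $R$ as above for its two endpoints. Build a cubic box of even side with all the patterns of $\T_R$ in its interior and the host elsewhere. Surround it by $T$ concentric layers of host cells, and call the result $\Lambda$.

Along the segment, the excess of a constant configuration on $\Lambda$ is bounded independently of $T$. For large $T$, every configuration of least excess therefore has a layer of zero excess, on which it is constant. By optimality, it stays constant from that layer outward. Thus all minimizers are constant on the boundary of $\Lambda$.

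The function
\[
G(t)=\min_x\sum_{Q\subset\Lambda}H_{\beta+tV,Q}(x),\qquad0\le t\le1,
\]
is concave and piecewise linear. If it were affine, a minimizer at $t=1/2$ would be a minimizer at both endpoints, contrary to Theorem~\ref{main}. So it has a corner at some $t_*\in(0,1)$. At $\beta_*=\beta+t_*V$ there are two minimizers $y,y'$ with different values of $\sum_{Q\subset\Lambda}H_{V,Q}$. We take both to equal $1$ on the boundary.

Form a block of $N^3$ adjacent translates of $\Lambda$. Let $x$ be a ground state for $\beta_*$ in a supercell that contains this block. Comparing $x$ with the configuration that equals $y$ on every translate shows that only $O(N^2)$ translates are not optimal. The implied constant may depend on $\Lambda$ and $\beta_*$. Fix $N$ so large that some translate must be optimal. Its boundary is constant, so we can replace its interior by $y$ or by $y'$, with the matching sign, and still have a ground state.

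With probability tending to one, the supercell contains a number of disjoint blocks proportional to $p$. Making the same choice in each gives two ground states for $\beta_*$ whose values of $H_V$ differ by at least $\rho'p$, for a constant $\rho'>0$. Using them as trial states for $\beta_*\pm tV$ yields
\[
e(\beta_*+tV)+e(\beta_*-tV)-2e(\beta_*)\le-\rho'|t| .
\]
So the restriction of $e$ to the segment is not differentiable at $\beta_*$.
\end{proof}

Strict concavity makes recovery robust to errors in the configuration. Let $\tilde\beta$ minimize $p^{-1}H_\alpha(x)-e(\alpha)$ over $\|\alpha\|=1$. It depends on the data only through the $d$ sums $p^{-1}\sum x_ux_v$ over the bonds of each pair of types.

\begin{proposition}\label{robust}
Let $\beta\in\F$ with $\|\beta\|=1$. If the observed configurations satisfy $p^{-1}H_\beta(x)\to e(\beta)$ in probability, then $\tilde\beta\to\beta$ in probability.
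\end{proposition}
\begin{proof}
Since $H_\alpha(x)+H_\beta(x)\ge\min H_{\alpha+\beta}$, we have
\[
p^{-1}H_\alpha(x)-e(\alpha)\ge e(\alpha+\beta)-e(\alpha)-e(\beta)-o_P(1)
\]
uniformly over $\|\alpha\|=1$. By Theorem~\ref{energy}(i) and compactness, the deterministic term on the right is bounded away from zero outside any neighborhood of $\beta$. At $\alpha=\beta$ the left side tends to zero.
\end{proof}

The hypothesis holds for ground states with $o(p)$ moments misread. It also holds for Gibbs samples at any sequence of temperatures tending to zero.

\subsection{A lower bound for random arrangements}
The following result shows that a logarithmic rate in Theorem~\ref{rates}(i) cannot be avoided in general.

\begin{theorem}\label{lower}
For Lebesgue-almost every $\beta\in\mathbb S^k$ there are $\delta,c_0>0$ with the following property. Suppose that deleting a set $S$ of types leaves an unfrustrated matrix, and that $\sum_{a\in S}\pi_a\le\delta$. Then, with probability tending to one, all $\beta'$ with
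\[
\|\beta'-\beta\|\le c_0(\log p)^{-d-1}
\]
have exactly the same ground states as $\beta$.
\end{theorem}
\begin{proof}
Within a bounded set, the matrices with $|\langle z,\beta\rangle|\le\|z\|_1^{-d}$ have measure $O(\|z\|_1^{-d-1})$. This is summable over $z\in\Z^d\setminus\{0\}$. By the Borel--Cantelli lemma, almost every $\beta$ satisfies $|\langle z,\beta\rangle|\ge\|z\|_1^{-d}/C$ for all $z\ne0$. For small $c_0$, it follows that
\begin{equation}\label{dioph}
\langle z,\beta\rangle\langle z,\beta'\rangle>0\qquad\text{whenever }0<\|z\|_1\le24\log p .
\end{equation}
We show by a Peierls argument that only such $z$ matter.

Choose a gauge in which the interactions among types outside $S$ are positive. Call a cell \emph{marked} if it contains an atom with type in $S$. Call two cells adjacent if they share a vertex. Put $\gamma=\min_{a,b}|\beta_{ab}|$, $\Gamma=24\|\beta\|$ and $3\eta=\gamma/(\gamma+\Gamma)$. For large $p$, and under either $\beta$ or $\beta'$, making a nonconstant unmarked cell constant lowers its energy by at least $\gamma$. Doing so to a marked cell raises its energy by at most $\Gamma$.

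There are at most $4p(26\mathrm e)^r$ connected sets of $r$ cells. If such a set has more than $\eta r$ marked cells, more than $\eta r/8$ of its at most $4r$ atoms have types in $S$. This has probability at most $2^{4r}\delta^{\eta r/8}$. For small $\delta$, a union bound shows that, with probability tending to one,
\begin{equation}\label{sparse}
\text{every connected set of $r\ge2\log p$ cells has at most $\eta r$ marked cells.}
\end{equation}
We assume \eqref{sparse}, and call a set \emph{small} if it has fewer than $2\log p$ cells.

For a configuration $x$, let $D(x)$ be the set of cells on which it is not constant. Let $A$ be a small component of $D(x)$. We claim that there is a configuration $x^A$ whose disagreeing bonds are exactly those of $x$ in $A$. For this, that set of bonds must meet every cycle an even number of times. On either lattice, the cycle space of the supercell is generated by the cycles of length at most four and one winding cycle for each axis. A cycle of length at most four lies in a $2\times2\times2$ block of mutually adjacent cells. So either all or none of its disagreeing bonds belong to $A$. Each winding cycle can be chosen in a row of cells that misses $A$. The claim follows.

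Let $x$ be a ground state for $\beta$ or $\beta'$. The pointwise product of the $x^A$ over all small components keeps those components and removes the others. By \eqref{sparse}, it has lower energy than $x$ unless every component is small. Hence every component is small. The product $x\,x^A$ removes $A$ alone and cannot lower the energy. So at least a fraction $3\eta$ of the cells of each component are marked.

Now let $x$ and $x'$ be ground states for $\beta$ and $\beta'$, respectively. Let $A$ be a component of $D(x)\cup D(x')$. One of $D(x)$ and $D(x')$ covers at least half of $A$, by whole components. So at least a fraction $3\eta/2$ of $A$ is marked, and $A$ is small by \eqref{sparse}. Define $z_A\in\Z^d$ by
\[
\langle z_A,\alpha\rangle=\sum_{Q\in A}\{H_{\alpha,Q}(x')-H_{\alpha,Q}(x)\}\qquad(\alpha\in\mathbb S^k).
\]
Then $\|z_A\|_1\le12|A|\le24\log p$.

Multiply $x$ by the configurations constructed above for all components of $D(x)$ and of $D(x')$ inside $A$. The result has the bond products of $x'$ on $A$ and those of $x$ elsewhere. Optimality of $x$ gives $\langle z_A,\beta\rangle\ge0$. In the same way, optimality of $x'$ gives $\langle z_A,\beta'\rangle\le0$. By \eqref{dioph}, $z_A=0$. Summing over $A$ shows that $H_\alpha(x)=H_\alpha(x')$ for every $\alpha$. Both configurations are therefore ground states for both matrices.
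\end{proof}

For $\beta\in\F$ in this regime, precision $\varepsilon$ requires $\log p$ to be at least of order $\varepsilon^{-1/(d+1)}$, whatever estimator is used. The designed supercell of Theorem~\ref{rates}(ii) needs only $O(\varepsilon^{-7})$ atoms.

\section{Application to HEAs}\label{sec:app}
For fcc NiCrCoFe, the averaged estimates of \citet{liu} are positive for all six pairs among Ni, Co and Fe. They are negative for Ni-Cr, Co-Cr and Cr-Fe. Consider any matrix in model \eqref{ham} with these signs and a nonzero Cr-Cr entry. It is regular, with Fe as a host. Reversing the Cr moments makes all nine of those entries positive and leaves the Cr-Cr entry unchanged.

The sign of that one entry therefore decides what can be learned. If it is positive, the ground states align Ni, Co and Fe against Cr, and they carry no information about the magnitudes. If it is negative, however weakly, all ten interactions are determined up to scale as the supercell grows. This includes the interactions among Ni, Co and Fe. For a weak Cr-Cr interaction, the inverter is a double $(100)$ layer of Cr in Fe.

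The reported Cr-Cr estimate on fcc is negative in four samples and positive in the other four, with mean $-0.0087$. Those estimates alone do not settle its sign, although the physical evidence points to frustration \citep{niu}. We use them only as an example of a sign pattern. Our results concern moments of fixed size and large $p$. They do not assess the Gaussian estimator, and they give no useful error bound for a supercell of 24 atoms.

\section{Discussion}\label{sec:discuss}
For regular interactions on the fcc and bcc lattices, frustration is exactly the condition under which one ground state of a random Ising alloy determines the interactions up to scale. Chemical disorder supplies the variation that thermal noise supplies in ordinary inference, and frustration makes the ground state respond to it.

Several questions remain open. We have not classified the fcc matrices whose diagonal entries are all negative, where Proposition~\ref{negative}(ii) shows that frustration alone is not enough. Our reflections do not apply to the hexagonal and double hexagonal close packed structures also studied by \citet{liu}. The exponents $1/6$ and $1/7$ are unlikely to be sharp, and the constants depend on $\beta$. Finally, the lower bound requires dilution. It would be interesting to know whether random supercells attain a polynomial rate in concentrated, strongly frustrated alloys.

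\end{document}
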